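# Graph Attention Needs Subtraction to Drop Inter-Class Edges

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph attention is meant to keep a node's edges to its own class and drop the rest. For the contextual stochastic block model, Fountoulakis, Levi, Yang, Baranwal and Jagannath showed that one head does this in an "easy" regime, where the features alone classify every node, and that no attention score separates the edges in a "hard" regime. We determine how much further a multi-head layer can go.

Take two classes, $n$ nodes, edge probabilities with a fixed ratio $p/q>1$, degrees of order $d=\Omega(\log^2 n)$, and feature signal-to-noise ratio $\kappa$. Below the linear classifier's threshold $\kappa\approx\sqrt{2\log n}$, no average of softmax heads does better at its worst node than uniform convolution, whatever the number of heads and their scores. In contrast, three heads combined with *signs* leave $o(1)$ inter-class weight at every node as soon as $\kappa\gg1/\sqrt{\log d}$. This construction is optimal in three ways. Two heads do not suffice, its total negative weight $2q/(p-q)$ cannot be reduced, and no one-hop rule succeeds when $\kappa=O(1/\sqrt{\log d})$.

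For any fixed number of classes, we find the exact trade-off between negative weight and remaining inter-class weight. If the features narrow every label down to $\ell\ge2$ candidates but no fewer, exactly $\ell+1$ heads are needed. The lower bounds on heads and weights hold for arbitrary feature distributions.

## 1 Introduction

Graph convolution averages over all neighbors of a node. Graph attention [2] reweights the neighbors using their features, in the hope that only those from the node's own class will contribute. Fountoulakis et al. [1] tested this hope on the two-class contextual stochastic block model (CSBM) [3]. Let $\kappa$ be half the distance between the class means, measured in standard deviations. When $\kappa=\omega(\sqrt{\log n})$, they construct a head that moves essentially all weight onto intra-class edges. They also observe that a linear classifier is then perfect without the graph. For small $\kappa$, they show that every score function confuses intra-class and inter-class edges.

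Their general negative result concerns the scores. What a layer aggregates with is a combination of several normalized heads, and the normalizing constants depend on the whole neighborhood. We ask whether these combined weights can drop the inter-class edges when the scores cannot. The answer depends on the signs with which the heads are combined. Informally, our results are the following.

1. **Subtraction works deep in the hard regime.** For two classes, one positive and two negative heads leave $o(1)$ inter-class weight at every node when $\kappa\sqrt{\log d}\to\infty$. The layer also classifies every node (Theorem 4). This includes settings where the features alone have accuracy $\frac12+o(1)$.
2. **Averaging does not.** We find the smallest achievable inter-class weight for every budget of negative head weight (Theorems 4 and 6). With two classes and no negative weight, uniform convolution is optimal until the features alone classify every node.
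3. **The number of heads is determined exactly.** Let $\ell$ be the length of the shortest lists, computed from features alone, that contain every node's label. If $\ell\ge2$, then $\ell+1$ heads are necessary and sufficient (Theorems 4 and 7).
4. **No one-hop rule goes further.** The condition $\kappa\sqrt{\log d}\to\infty$ is necessary (Theorem 9). Labeling every single edge correctly remains impossible below the linear classifier's threshold (Proposition 10).

### 1.1 Limitations of the setting

We study one layer whose heads are combined linearly. The layer may depend on the parameters of the model, but it is fixed before the sample is drawn. We do not study training and report no experiments. The classes are equally likely, and their number and the ratio $p/q$ are constant.

Our subject is the weight placed on edges. Dropping inter-class edges is not necessary for classifying nodes, since convolution can succeed without it [4]. In particular, we make no claim about Conjecture 11 of [1], which concerns node classification.

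Theorems 6, 7 and 9 rule out success with high probability at every density allowed by Assumption 1. We prove the stronger statement that failure has probability $1-o(1)$ only when $p\to0$.

### 1.2 Relevant work

The closest work is [1]. Its Theorem 9 bounds the edge errors of an arbitrary score. Its Theorem 10 shows that most coefficients of the original graph attention network are within constant factors of uniform when $\kappa$ and the parameters are bounded. Our Theorem 6 allows arbitrary scores and any number of heads, reaches the linear threshold, and has an exact constant.

Several later papers escape the hard regime by giving attention better inputs. These are edge features in [6], convolved features in [5], and the outputs of earlier layers in [7]. Our construction uses only the raw features of one neighborhood. Ma et al. [8] analyze the attention-weighted average of neighbor labels for particular scores with gating and temperature. Lemma 5 bounds the mean of such an average for all scores. Bayes-optimal message passing for node classification is studied in [9, 10].

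Signed attention is not new. It appears in graph networks [12], and the Differential Transformer [11] subtracts one softmax map from another to cancel attention on irrelevant tokens. The separations in [13, 14] use targets outside the convex hull of the values. Our target is an ordinary average of neighbors, and the obstruction is that the node does not know its own class. Lower bounds on the number of heads are known for parity and related tasks [15, 16], and [17] gives a two-head denoiser for Gaussian mixtures. We know of no earlier lower bound on heads or negative weight for suppressing edges.

Two ideas in the construction have counterparts in learning with label noise. These are inverting a known mixing of classes with negative coefficients [18], and using regions of feature space that belong almost entirely to one class [19]. The proofs use the random-utility form of softmax [20], Harris's inequality [21] and the Hoeffding decomposition [22].

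## 2 Preliminaries

**Data.** Fix $k\ge2$. The labels $y_1,\dots,y_n$ are independent and uniform on $[k]$. Given the labels, all features and edges are independent. Node $i$ has feature $X_i\sim P_{y_i}$. Two nodes are adjacent with probability $p$ if their labels agree, and $q$ otherwise. The set $N_i$ consists of $i$ and its neighbors.

**Assumption 1.** The ratio $r=p/q>1$ is constant, and $d:=nq=\Omega(\log^2n)$.

This assumption is in force throughout. In the *Gaussian model*,
$$X_i=\sqrt2\,\kappa\, e_{y_i}+g_i,\qquad g_i\sim N(0,I_k),$$
so any two means are at distance $2\kappa$. For $k=2$, this is the model of [1] with $\|\mu\|=\kappa\sigma$, up to an affine change of variables and coordinates of pure noise. Such coordinates affect none of our arguments. We write $\Phi_{\rm c}$ for the upper tail of $N(0,1)$.

**Layers.** A *layer* consists of measurable real-valued scores $\Psi_1,\dots,\Psi_H$ and real *head weights* $c_1,\dots,c_H$ that sum to one. For $j\in N_i$, put
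$$\gamma^h_{ij}=\frac{\exp\Psi_h(X_i,X_j)}{\sum_{j'\in N_i}\exp\Psi_h(X_i,X_{j'})},\qquad w_{ij}=\sum_{h=1}^Hc_h\gamma^h_{ij}.$$
The output at node $i$ is $X_i'=\sum_{j\in N_i}w_{ij}X_j$. This is standard multi-head attention with value matrices that are multiples of one matrix. The *negative weight* of the layer is $\sum_h\max(-c_h,0)$. A layer with negative weight zero is an *average* of heads.

**Definition 1 (Leakage).** The leakage at node $i$ is
$$L_i=\max\Bigg\{\sum_{j\in N_i:\,y_j\ne y_i}|w_{ij}|,\ \ \bigg|1-\sum_{j\in N_i\setminus\{i\}:\,y_j=y_i}w_{ij}\bigg|\Bigg\},$$
and $L=\max_iL_i$. A sequence of layers *attains leakage $\lambda$* if $\Pr[L\le\lambda+\eta]\to1$ for every $\eta>0$. It *prunes the graph* if it attains leakage $0$.

The absolute values in the first term prevent inter-class weights from canceling one another. The second term prevents a layer from discarding all edges in favor of the self-loop. The head in Corollary 4 of [1] prunes the graph. By degree concentration, uniform convolution attains leakage $(k-1)/(r+k-1)$, which is $q/(p+q)$ for two classes.

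## 3 Dropping inter-class edges and its cost in heads and negative weight

The cost of pruning depends on how many classes one feature vector can leave in doubt.

**Definition 2 (Level).** Let $\varphi_a$ be the density of $P_a$ with respect to a common measure. Put
$$\varepsilon_\ell=\max_{A\subseteq[k],\,|A|=\ell}\int\min_{a\in A}\varphi_a\quad(1\le \ell\le k),\qquad\varepsilon_{k+1}=0 .$$
The model has *level $\ell$* if $\liminf n\varepsilon_\ell>0$ and $n\varepsilon_{\ell+1}\to0$.

**Proposition 3.** *Let $\Lambda(x)$ consist of the $\ell$ classes with the largest densities at $x$. At level $\ell$, with probability $1-o(1)$, we have $y_i\in\Lambda(X_i)$ for all $i$. In the Gaussian model, $\varepsilon_2=2\Phi_{\rm c}(\kappa)$, and for $2\le\ell\le k$,*
$$C_k^{-1}\,e^{-\kappa^2(\ell-1)/\ell-\sqrt2\kappa}\le\varepsilon_\ell\le e^{-\kappa^2(\ell-1)/\ell},$$
*where $C_k$ depends only on $k$.*

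For example, suppose that $\kappa^2/\log n\to s$. The Gaussian model has level $1$ if $s>2$. It has level $\ell\in\{2,\dots,k-1\}$ if $\frac{\ell+1}{\ell}<s<\frac{\ell}{\ell-1}$, and level $k$ if $s<\frac k{k-1}$.

The results below involve three constants:
$$\delta_\ell=\frac{p-q}{p+(\ell-1)q},\qquad\nu_\ell=\frac1{\delta_\ell}-1=\frac{\ell q}{p-q},\qquad\lambda_\ell(\nu)=\frac{\ell-1}{\ell}\big(1-(1+\nu)\delta_\ell\big)_+ .$$
The function $\lambda_\ell$ decreases linearly from $(\ell-1)/(r+\ell-1)$ at $\nu=0$ to zero at $\nu=\nu_\ell$.

### 3.1 A signed layer that prunes the graph

Consider first two classes. Even when $\kappa$ is small, a neighbor whose feature lies far in a tail almost certainly belongs to the class on that side. Let $u_1$ and $u_2$ be the uniform distributions on the neighbors in the two tails, and let $u_0$ be uniform on their union. Each of these can be produced by one head. The tail of the node's own class contains about $r$ times as many neighbors as the other, so
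$$u_0\approx\delta_2\,u_{y_i}+(1-\delta_2)\,\frac{u_1+u_2}{2}.$$
Solving for $u_{y_i}$ expresses it through the three heads, with coefficients that do not depend on $y_i$.

In general, at level $\ell$, put $t=\kappa+\frac12\sqrt{\log d}$ and
$$R_a=\{x\in\mathbb R^k:\ x_a\ge x_b+t\ \text{ for all }b\ne a\}.$$
Write $\Lambda(x)=\{\Lambda_1(x)<\dots<\Lambda_\ell(x)\}$. Define $\ell+1$ heads by
$$\begin{aligned}\Psi_0(x,x')&=-3\log n\cdot\mathbf 1\Big\{x'\notin\textstyle\bigcup_{a\in\Lambda(x)}R_a\Big\},&c_0&=1+\nu,\\ \Psi_h(x,x')&=-3\log n\cdot\mathbf 1\{x'\notin R_{\Lambda_h(x)}\},&c_h&=-\nu/\ell\quad(1\le h\le\ell).\end{aligned}\tag{1}$$

**Theorem 4.** *Consider the Gaussian model at level $\ell$, and suppose that $\kappa\sqrt{\log d}\to\infty$. For each fixed $\nu\in[0,\nu_\ell]$, the layer (1) attains leakage $\lambda_\ell(\nu)$. If $\lambda_\ell(\nu)=0$, then with probability $1-o(1)$ the largest coordinate of $X_i'$ has index $y_i$ for every $i$.*

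Thus $\nu=\nu_\ell$ prunes the graph. At level $1$ we may take $\nu=0$, which leaves a single head. At level $k$ the scores do not look at $X_i$ at all, and the class of node $i$ enters only through the softmax denominators.

For two classes at level $2$, small ReLU networks can serve as the scores. With $z=x'_1-x'_2$, one may take $-n^3\,\mathrm{ReLU}(t\mp z)$ for the two negative heads. For the positive head, take
$$-n^3\big(\mathrm{ReLU}(z+t)-2\,\mathrm{ReLU}(z)+\mathrm{ReLU}(z-t)\big).$$

### 3.2 How much negative weight is needed?

The neighborhood of a node can reveal its class when its own feature does not. One might hope that a well-chosen score, perhaps a very sharp one, exploits this. The next lemma shows that it cannot. On average, softmax gives the unknown majority class at most its share of the items.

**Lemma 5.** *Let $|A|=\ell\ge2$, $\delta\in(0,1)$, $Z_0>0$ and $D\ge0$. Let $y$ be uniform on $A$. Given $y$, draw independent pairs $(a_j,\psi_j)$ for $j\in[D]$, where*
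$$\Pr[a_j=a\mid y]=\frac{1-\delta}{\ell}+\delta\,\mathbf 1\{a=y\}$$
*and the conditional law of the real score $\psi_j$ depends only on $a_j$. Put $\gamma_j=e^{\psi_j}/(Z_0+\sum_{j'}e^{\psi_{j'}})$ and*
$$M=\sum_{j:\,a_j=y}\gamma_j-\frac1{\ell-1}\sum_{j:\,a_j\ne y}\gamma_j .$$
*Then $0\le\mathbb E M\le\delta$.*

The lemma holds at every degree $D$ and needs no moment assumption on the scores. For two classes, $\delta=(p-q)/(p+q)$ is the factor by which the authors of [1] expected attention to shrink the signal. The lemma confirms this for the weighted average of the neighbors' class means, at a node whose own feature is uninformative.

Pruning requires the combined value of $M$ to be near one. A positive head contributes at most $\delta$ times its weight in expectation, and a negative head contributes at most zero. This gives a lower bound that matches Theorem 4.

**Theorem 6.** *Let the feature distributions be arbitrary, and suppose that $\liminf n\varepsilon_\ell>0$ for some $\ell\ge2$. Fix $\nu\ge0$ and $\eta>0$. For every sequence of layers with negative weight at most $\nu$ and any number of heads:*

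1. *$\Pr[L>\lambda_\ell(\nu)-\eta]$ is bounded away from zero for large $n$. It tends to one if $n\varepsilon_\ell\to\infty$ and $p\to0$.*
2. *Every node satisfies $\mathbb E L_i\ge\frac\ell k\,\varepsilon_\ell\,\lambda_\ell(\nu)$.*

Part 2 shows that the obstruction is not confined to the worst node. For two Gaussian classes, any average of heads has $\mathbb EL_i\ge2\Phi_{\rm c}(\kappa)\,q/(p+q)$. When $\kappa\to0$, this tends to the leakage of uniform convolution.

### 3.3 How many heads are needed?

A node with $\ell$ candidate labels must be able to produce $\ell$ linearly independent weight vectors, so a rank count suggests that $\ell$ heads are needed. Positivity of softmax forces one more.

**Theorem 7.** *Let the feature distributions be arbitrary, and suppose that $\liminf n\varepsilon_\ell>0$ for some $\ell\ge2$. For every sequence of layers with at most $\ell$ heads,*
$$\Pr\big[L>1/(128r^2)\big]$$
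*is bounded away from zero for large $n$. It tends to one if $n\varepsilon_\ell\to\infty$ and $p\to0$. The head weights may be unbounded and need not sum to one.*

The proof couples the $\ell$ neighborhoods that an ambiguous node could have. If pruning succeeds in all of them, the reciprocals of the softmax denominators give rise to a positive $\ell\times\ell$ matrix whose inverse has a row of constant sign. No such matrix exists.

Theorems 6 and 7 remain true when the head weights depend on $X_i$, because the proofs condition on $X_i$. Theorem 7 also applies to arbitrary value matrices $W^h$. An edge then carries the matrix $\sum_h\gamma^h_{ij}W^h$, and any fixed linear functional of that matrix is a combination of heads with real weights.

**Corollary 8.** *In the Gaussian model at level $\ell\ge2$ with $\kappa\sqrt{\log d}\to\infty$, the smallest leakage attainable with negative weight at most $\nu$ is exactly $\lambda_\ell(\nu)$. Pruning requires $\ell+1$ heads and negative weight $\ell q/(p-q)-o(1)$, and the layer (1) meets both bounds at once.*

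This follows directly from Theorems 4, 6 and 7. For the two-class model of [1], the optimal leakage is as follows. The first row uses Theorem 9 below.

| Signal | Averages of heads | Negative weight at most $\nu$ | Heads needed to prune |
|---|---|---|---|
| $\kappa\sqrt{\log d}\to0$ | $\frac q{p+q}$ | $\frac q{p+q}$ | impossible |
| $\kappa\sqrt{\log d}\to\infty$ and $\liminf n\Phi_{\rm c}(\kappa)>0$ | $\frac q{p+q}$ | $\frac{(2q-\nu(p-q))_+}{2(p+q)}$ | $3$ |
| $n\Phi_{\rm c}(\kappa)\to0$ | $0$ | $0$ | $1$ |

## 4 Limits that hold beyond softmax attention

Theorem 4 might be strengthened in two ways: by weakening the signal further, or by controlling every edge instead of the total weight. Neither is possible, even for a much larger class of mechanisms.

A *local rule* assigns outputs to the members of $N_i$ as an arbitrary measurable function of $X_i$, the neighbors' features and the true label $y_i$. The same function is used at every node, and it is equivariant under reordering of the neighbors. This class contains every layer, as well as other normalizations and gates that read the whole neighborhood. When the outputs are real weights $w_{ij}$, leakage is defined as before.

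**Theorem 9.** *In the Gaussian model, suppose that $\limsup\kappa\sqrt{\log d}\le s<\infty$. Fix*
$$0\le\lambda<\frac{k-1}{re^{6s}+k-1}.$$
*For every sequence of local rules, $\Pr[L>\lambda]$ is bounded away from zero for large $n$. It tends to one if $p\to0$.*

Hence pruning requires $\kappa\sqrt{\log d}\to\infty$. When $\kappa\sqrt{\log d}\to0$, no local rule improves on uniform convolution.

**Proposition 10.** *Let the feature distributions be arbitrary. Suppose that a local rule declares each neighbor to be intra-class or inter-class. The probability that all declarations are correct is at most*
$$\exp\Big(-\frac{\varepsilon_2\lfloor n/2\rfloor}{8rk}\Big)+o(1).$$

Conversely, if $n\varepsilon_2\to0$, then by Proposition 3 the features classify all nodes, and hence all edges. In the Gaussian model, all edges can therefore be labeled correctly with high probability exactly when $n\Phi_{\rm c}(\kappa)\to0$.

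Thresholding the weights $w_{ij}$ is a local rule. So the edge-by-edge conclusion of Corollary 4 of [1] cannot be extended below this threshold by any number of signed heads. Theorem 4 extends its consequence for the total weight at each node.

## 5 Implications for architecture design

### 5.1 Are more heads a substitute for signs?

Not in this model. With nonnegative weights, the optimal leakage is already attained by one head. The signs in (1) can be absorbed into the value matrices, so a standard layer with separate value matrices can express the construction. A layer that averages its attention maps before applying one shared value matrix cannot.

### 5.2 Do attention maps show which edges are dropped?

They need not. For two classes at level $2$, the positive head of (1) has the same leakage as uniform convolution. Each negative head attends to a fixed class, whatever the node's own. The inter-class edges disappear only when the heads are combined with their signs.

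### 5.3 Is a difference of two maps enough?

No. By Theorem 7, a single difference of two softmax maps cannot prune the graph in one layer unless the features already classify every node. A third map suffices for two classes.

## 6 Conclusion and future work

For two classes, the dichotomy of [1] extends to all averages of heads and to all two-head layers: they prune the graph only when the features make the graph unnecessary. It fails for three signed heads, which prune down to the limit of all one-hop rules.

We leave open the optimal leakage when $\kappa\sqrt{\log d}$ converges to a positive constant, and the case $p/q\to1$, where the required negative weight diverges. It would also be useful to know whether gradient descent finds the signed solution.

## Appendix A: Proofs

We use five standard facts.

- **Gumbel representation [20].** Add independent standard Gumbel variables to reals $\psi_0,\dots,\psi_D$. The maximum is then at index $j$ with probability $e^{\psi_j}/\sum_{j'}e^{\psi_{j'}}$.
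- **Harris's inequality [21].** For increasing events of independent Bernoulli variables, the probability of the intersection is at least the product of the probabilities.
- **Nets.** The unit sphere of a normed space of dimension at most $\ell$ has an $\eta$-net of at most $(1+2/\eta)^\ell$ points.
- **Hoeffding decomposition [22].** A square-integrable function $F$ of independent variables $Z_j$ is an orthogonal sum $\sum_UF_U(Z_U)$. The maps $F\mapsto F_U$ are linear, $F_\emptyset=\mathbb EF$, and $F_U=0$ if $U$ contains a variable on which $F$ does not depend.
- **Chernoff bound.** With probability at least $1-n^{-3}$, a binomial variable with mean $\mu$ is within $O(\sqrt{\mu\log n}+\log n)$ of $\mu$.

**Flagged nodes.** Fix a set $A$ that attains $\varepsilon_\ell>0$. Using independent coins, *flag* each node $i$ with $y_i\in A$ with probability $\min_{a\in A}\varphi_a(X_i)/\varphi_{y_i}(X_i)$. For each $a\in A$, a node is flagged and has label $a$ with probability $\varepsilon_\ell/k$. Given that $i$ is flagged, $y_i$ is uniform on $A$ and independent of $X_i$.

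The next lemma turns failure at one flagged node into failure somewhere in the graph.

**Lemma 11.** *Suppose that each node is flagged with probability $\pi$, based on its own label, its own feature and a private coin. Let $B_i\in\{0,1\}$ be a fixed function of $(y_i,X_i)$ and the multiset $\{(y_j,X_j):j\in N_i\setminus\{i\}\}$. Put $b=\Pr[B_1=1\mid1\text{ is flagged}]$. If $b>0$, then*
$$\Pr[B_i=1\text{ for some }i]\ge\Big(1+\frac1{n\pi b}+\frac{5p}{b^2}\Big)^{-1}.$$

**Proof.** Condition on nodes $1$ and $2$ being flagged. Let $B_1',B_2'$ be the indicators computed after deleting the edge $\{1,2\}$. That edge is present with probability at most $p$, whatever the labels, and $B_1'$ does not depend on node $2$. Hence
$$\mathbb EB_1B_2\le\mathbb EB_1'B_2'+p,\qquad\mathbb EB_1'\le b+p .$$
Put $Z_j=(y_j,X_j)$ for $j\ge3$. Given $Z$, the variables $B_1'$ and $B_2'$ are independent and have the same mean $\bar F(Z)$.

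We claim that $\operatorname{Var}\bar F\le p$. Generate the edges of node $1$ in two steps. First put each $j\ge3$ in a set $S$ with probability $p$. Then keep each member of $S$ with probability $1$ if its label is $y_1$, and $1/r$ otherwise. Let $\omega$ collect $y_1$, $X_1$, $S$ and the coins of the second step.

Then $\omega$ is independent of $Z$, and $B_1'=F(\omega,Z)$ depends on $Z$ only through $Z_S$. Take the Hoeffding decomposition in $Z$ for fixed $\omega$. We get $\bar F_U=\mathbb E_\omega[\mathbf 1\{U\subseteq S\}F_U]$, so Cauchy–Schwarz gives $\mathbb E\bar F_U^2\le p^{|U|}\,\mathbb EF_U^2$. Summing over $U\ne\emptyset$ proves the claim.

It follows that $\mathbb EB_1B_2\le(b+p)^2+2p\le b^2+5p$. Now remove the conditioning, and let $Y$ count the flagged nodes with $B_i=1$. Then
$$\mathbb EY=n\pi b,\qquad \mathbb EY^2\le n\pi b+n^2\pi^2(b^2+5p).$$
The lemma follows from $\Pr[Y>0]\ge(\mathbb EY)^2/\mathbb EY^2$. ∎

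If $b$ and $n\pi$ are bounded away from zero, so is this lower bound. If in addition $n\pi\to\infty$ and $p\to0$, it tends to one.

### A.1 Proof of Proposition 3

If $a\notin\Lambda(x)$, then $\varphi_a(x)$ is the smallest density at $x$ among the classes of $\Lambda(x)\cup\{a\}$. Different choices of $a$ give different sets. Therefore
$$\Pr[y_i\notin\Lambda(X_i)]=\frac1k\int\sum_{a\notin\Lambda(x)}\varphi_a(x)\le\sum_{|A|=\ell+1}\int\min_{a\in A}\varphi_a\le2^k\varepsilon_{\ell+1}.$$
A union bound over $i$ gives the first claim.

Two Gaussians with identity covariance and means at distance $2\kappa$ have overlap $2\Phi_{\rm c}(\kappa)$. For $|A|=\ell$, each mean in $A$ is at distance $R=\kappa\sqrt{2(\ell-1)/\ell}$ from the centroid of these means. The minimum of the densities is at most their geometric mean, whose integral is $e^{-R^2/2}$. On the unit ball around the centroid, each density is at least $(2\pi)^{-k/2}e^{-(R+1)^2/2}$. Since $R\le\sqrt2\kappa$, both bounds follow. ∎

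### A.2 Proof of Theorem 4

We show that the layer (1) has $L_i=\lambda_\ell(\nu)+o(1)$ at all nodes, and then that it classifies them. Write $\delta=\delta_\ell$ and $\lambda=\lambda_\ell(\nu)$.

**Step 1: the regions are nearly pure.** The sets $R_a$ are disjoint. By symmetry, $\alpha=P_a(R_a)$ and $\beta=P_b(R_a)$ do not depend on the choice of $a\ne b$. On $R_a$ we have $\varphi_b/\varphi_a\le e^{-\sqrt2\kappa t}$. Since $\kappa t\to\infty$, this gives $\beta=o(\alpha)$.

A feature from class $a$ lies in $R_a$ if its noise is at least $\frac12\sqrt{\log d}$ in coordinate $a$ and negative in the other coordinates. So, for large $n$,
$$\alpha\ge2^{1-k}\,\Phi_{\rm c}\big(\tfrac12\sqrt{\log d}\big)\ge d^{-1/7}.$$
By Assumption 1, $m:=d\alpha/k=\Omega(\log^{12/7}n)$.

**Step 2: counting neighbors.** Fix $i$, write $y=y_i$, and put $S_a=\{j\in N_i:X_j\in R_a\}$. Given $y$, the number of nodes of class $a$ in $S_a\setminus\{i\}$ is binomial. Its mean is $(1+o(1))rm$ if $a=y$, and $(1+o(1))m$ otherwise. The number of remaining nodes in $S_a\setminus\{i\}$ is binomial with mean $O(d\beta)=o(m)$.

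Since $m\gg\log n$, the Chernoff bound and Proposition 3 give the following with probability $1-o(1)$, uniformly in $i$:

- $y\in\Lambda(X_i)$;
- $|S_y|=(1+o(1))rm$, and $|S_a|=(1+o(1))m$ for $a\ne y$;
- all but $o(m)$ members of $S_a$ are nodes of class $a$ other than $i$.

**Step 3: the weights.** For $a\in\Lambda(X_i)$, let $u_a$ be uniform on $S_a$. Let $u_0$ be uniform on the union of these sets. A node with score $-3\log n$ has coefficient at most $n^{-3}$. So each head of (1) is within $2n^{-2}$ of the corresponding uniform vector in the $1$-norm. By Step 2,
$$u_0=\sum_{a\in\Lambda(X_i)}\Big(\frac{1-\delta}{\ell}+\delta\,\mathbf 1\{a=y\}+o(1)\Big)u_a .$$
Up to an error of $O(n^{-2})$ in the $1$-norm, the weight vector at $i$ is therefore $\sum_{a\in\Lambda(X_i)}b_au_a$, where
$$b_y=1-\lambda+o(1),\qquad b_a=\frac{1-(1+\nu)\delta}{\ell}+o(1)\quad(a\ne y).\tag{2}$$
The $\ell-1$ coefficients $b_a$ with $a\ne y$ have absolute values summing to $\lambda+o(1)$. The last item of Step 2 now gives $L_i=\lambda+o(1)$.

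The ReLU scores of Section 3.1 behave in the same way. With probability $1-O(1/n)$, no node has $|z|\in(t-n^{-2},t)$. Each score is then zero on the intended set and at most $-n$ at all other nodes.

**Step 4: node classification.** Suppose that $\lambda=0$. Fix $b\ne y$ and put $\Delta_j=X_{j,y}-X_{j,b}$. Then $\langle u_y,\Delta\rangle\ge t$ and $|\Delta_j|\le\sqrt2\kappa+2\|g_j\|_\infty$.

The expected number of neighbors of a node with $\|g_j\|_\infty>2\sqrt{\log d}$ is at most $2kr/d$. So, with probability $1-o(1)$, every node has $O(\log n)$ such neighbors, and $\|g_j\|_\infty\le2\sqrt{\log n}$ for all $j$. It follows that
$$\langle u_a,|\Delta|\rangle\le\sqrt2\kappa+4\sqrt{\log d}+O\big(\log^{3/2}n/m\big)\le8t+o(1).$$
By (2), $X'_{i,y}-X'_{i,b}\ge(1-o(1))t-o(t)>0$. ∎

### A.3 Proof of Lemma 5

We may assume $D\ge1$. Put $I=\sum_{a_j=y}\gamma_j$ and $T=\sum_j\gamma_j$, so that $M=(\ell I-T)/(\ell-1)$. Let $\rho=\delta+(1-\delta)/\ell$. Since $\ell\rho-1=(\ell-1)\delta$ and $T\le1$, it suffices to prove
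$$\mathbb ET/\ell\le\mathbb EI\le\rho\,\mathbb ET .$$

**Upper bound.** Add independent Gumbel variables to $\psi_1,\dots,\psi_D$ and to $\psi_0=\log Z_0$. Call the index of the maximum the winner. Then $\mathbb ET$ is the probability that the winner is in $[D]$, and $\mathbb EI$ is the probability that it also has label $y$.

Let $F_a$ be the distribution function of a perturbed score with label $a$. It is continuous. Write $\operatorname{avg}_a$ for the average over $A$, and put
$$F=\operatorname{avg}_aF_a,\qquad G_a=(1-\delta)F+\delta F_a .$$
Given $y=a$, each perturbed score has distribution function $G_a$. Note that $\operatorname{avg}_aG_a=F$.

Condition on the perturbed value $s$ of $\psi_0$. The two probabilities become
$$T(s)=\operatorname{avg}_a\big(1-G_a(s)^D\big),\qquad I(s)=\rho\,\operatorname{avg}_a\int_s^\infty DG_a^{D-1}\,dF_a .$$
Substituting $\delta\,dF_a=dG_a-(1-\delta)\,dF$ gives
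$$\frac\delta\rho\,I(s)=T(s)-(1-\delta)\int_s^\infty D\,\operatorname{avg}_a\big(G_a^{D-1}\big)\,dF .$$
By Jensen's inequality, used twice,
$$\int_s^\infty D\,\operatorname{avg}_a\big(G_a^{D-1}\big)\,dF\ge\int_s^\infty DF^{D-1}\,dF=1-F(s)^D\ge T(s).$$
Hence $I(s)\le\rho\,T(s)$. Averaging over $s$ gives the upper bound.

**Lower bound.** Let $m(a\mid b)$ be the expected weight on label $a$ given $y=b$. We couple the cases $y=a$ and $y=b\ne a$. With probability $1-\delta$, an item is *common*: it has a uniform label, and the same label and score in both cases. Otherwise it has label $y$.

Let $U$ be the sum of $e^{\psi_j}$ over the common items with label $a$. Let $Z\ge U$ be $Z_0$ plus the sum over all common items. Let $W_a$ and $W_b$ be the sums over the remaining items in the two cases. The weights on label $a$ in the two cases satisfy
$$\frac{U+W_a}{Z+W_a}\ge\frac UZ\ge\frac U{Z+W_b}.$$
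So $m(a\mid a)\ge m(a\mid b)$, and
$$\mathbb ET=\operatorname{avg}_b\sum_am(a\mid b)\le\sum_am(a\mid a)=\ell\,\mathbb EI.\qquad∎$$

### A.4 Proof of Theorem 6

We bound the leakage at one flagged node and then apply Lemma 11. Write $\delta=\delta_\ell$ and $\lambda=\lambda_\ell(\nu)$. We may assume $\lambda>0$.

Let $i$ be flagged. Whatever the value of $y_i\in A$, each other node is a neighbor with label in $A$ with probability $(p+(\ell-1)q)/k$. It is a neighbor with a given label outside $A$ with probability $q/k$.

Condition on $X_i$, on the set of neighbors with labels in $A$, and on the remaining neighbors together with their features. The label $y_i$ is still uniform on $A$. Given $y_i$, the labels of the neighbors in the first set are independent. Each equals $y_i$ with probability $r/(r+\ell-1)$, and each other member of $A$ with probability $1/(r+\ell-1)=(1-\delta)/\ell$.

Lemma 5 thus applies to each head, with $Z_0$ collecting the self-loop and the neighbors with labels outside $A$. Let $M^h\in[-1,1]$ be the value of $M$ for head $h$, and put $\bar M=\sum_hc_hM^h$. The positive head weights sum to at most $1+\nu$. Hence
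$$\mathbb E[\bar M\mid i\text{ flagged}]\le(1+\nu)\delta,\qquad\bar M\ge-(1+2\nu).\tag{3}$$
By Definition 1,
$$\bar M\ge1-L_i-\frac{L_i}{\ell-1}=1-\frac{\ell}{\ell-1}L_i.\tag{4}$$
Together, (3) and (4) give $\mathbb E[L_i\mid i\text{ flagged}]\ge\lambda$. A node is flagged with probability $\ell\varepsilon_\ell/k$, which proves part 2.

If $L_i\le\lambda-\eta$, then (4) gives $\bar M\ge(1+\nu)\delta+\eta$. Markov's inequality for the nonnegative variable $\bar M+1+2\nu$ yields
$$\Pr[L_i>\lambda-\eta\mid i\text{ flagged}]\ge\frac{\eta}{2+3\nu+\eta}.$$
Part 1 follows from Lemma 11. ∎

### A.5 Proof of Theorem 7

Arbitrary scores can put most of their weight on a few neighbors, so the softmax denominators need not concentrate. We use the following substitute.

**Lemma 12.** *Let $V$ be a space of real functions on a finite set $S$, with $\dim V\le\ell$. Form $T\subseteq S$ by keeping each element independently with probability $\theta$. With probability at least $\chi=(\theta/2)^{(1+8/\theta)^\ell}$,*
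$$\sum_{j\in T}|v(j)|\ge\frac\theta4\sum_{j\in S}|v(j)|\quad\text{for all }v\in V.$$

**Proof.** Take a $\theta/4$-net of the unit sphere of $V$ in the $1$-norm, with at most $(1+8/\theta)^\ell$ points. For a net point $v$, the sum $\sum_T|v|$ lies in $[0,1]$ and has mean $\theta$. It is therefore at least $\theta/2$ with probability at least $\theta/2$. These events are increasing in $T$. By Harris's inequality, all of them hold with probability at least $\chi$. The triangle inequality then gives $\sum_T|v|\ge\theta/4$ on the whole sphere. ∎

We now show that a layer with at most $\ell$ heads fails at a flagged node with constant probability. Add heads of weight zero so that there are exactly $\ell$. Put $\theta=1/r$, $\tau=\theta/4$ and $\eta_0=\tau^2/8=1/(128r^2)$.

Let $i$ be flagged. Condition on $X_i$ and on the labels and features of all other nodes. The label $y_i$ remains uniform on $A$. Put $f_h(j)=\exp\Psi_h(X_i,X_j)$, and let $V$ be the span of $f_1,\dots,f_\ell$.

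**Step 1: coupling the neighborhoods.** For $a\in A$, let $S_a$ contain each node $j\ne i$ of class $a$ with probability $p$. Let $T_a$ contain each member of $S_a$ with probability $\theta$. Let $K$ contain $i$, and each node with label outside $A$ with probability $q$. All these choices are independent. Then
$$N^a=K\cup S_a\cup\bigcup_{b\in A\setminus\{a\}}T_b$$
has the law of $N_i$ given $y_i=a$.

Let $\mathcal E$ be the event that the conclusion of Lemma 12 holds for all $\ell$ pairs $(S_a,T_a)$. Then $\Pr[\mathcal E]\ge\chi^\ell$. We claim that, on $\mathcal E$, at least one of the $\ell$ scenarios $(y_i,N_i)=(a,N^a)$ has leakage above $\eta_0$. Suppose that none does.

**Step 2: a factorization.** Let $Z_h$ be the sum of $f_h$ over $K\cup\bigcup_aS_a$, and let $Z_h^a$ be its sum over $N^a$. On $\mathcal E$, we have $\tau Z_h\le Z_h^a\le Z_h$. The weights in scenario $a$ are the values on $N^a$ of the function
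$$w^a=\sum_hc_hf_h/Z_h^a\in V.$$
Define three $\ell\times\ell$ matrices by
$$W_{ab}=\sum_{j\in S_b}w^a(j),\qquad B_{ah}=\frac{Z_h}{Z^a_h},\qquad G_{hb}=\frac{c_h}{Z_h}\sum_{j\in S_b}f_h(j).$$
Then $W=BG$. All entries of $B$ lie in $[1,1/\tau]$. Each row of $G$ is either nonnegative or nonpositive.

**Step 3: $W$ is close to the identity.** The leakage bound in scenario $a$ gives $|W_{aa}-1|\le\eta_0$. Together with $\mathcal E$, it also gives
$$\sum_{b\ne a}|W_{ab}|\le\sum_{b\ne a}\sum_{j\in S_b}|w^a(j)|\le\frac1\tau\sum_{b\ne a}\sum_{j\in T_b}|w^a(j)|\le\frac{\eta_0}\tau .$$
In the maximum absolute row sum norm, $\|W-I\|\le2\eta_0/\tau=\tau/4$. By the Neumann series, $W$ is invertible and $\|W^{-1}-I\|\le\tau/2$.

**Step 4: the contradiction.** Each entry of $B'=W^{-1}B$ is within $(\tau/2)(1/\tau)=1/2$ of the corresponding entry of $B$. So all entries of $B'$ are positive. We have $B'G=I$, and the matrices are square, so $GB'=I$.

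The first row of $G$ is nonzero and does not contain entries of both signs. Hence the first row of $GB'$ has no zero entry. This contradicts $GB'=I$, because $\ell\ge2$.

We conclude that $\Pr[L_i>\eta_0\mid i\text{ flagged}]\ge\chi^\ell/\ell$. Lemma 11 completes the proof. ∎

### A.6 Proof of Theorem 9

We show that every neighbor has a substantial chance of being inter-class, given all that the rule sees. Fix $\lambda'$ with $\lambda<\lambda'<(k-1)/(re^{6s}+k-1)$.

Condition on $y_i=y$, on $N_i$ and on the features in $N_i$. This determines the weights $w_{ij}$. The labels of the neighbors are independent, and neighbor $j$ is inter-class with probability
$$\frac{\sum_{b\ne y}e^{\sqrt2\kappa(X_{j,b}-X_{j,y})}}{r+\sum_{b\ne y}e^{\sqrt2\kappa(X_{j,b}-X_{j,y})}}.\tag{5}$$

With probability at least $1-2kr/d=1-o(1)$, every neighbor satisfies $|X_{j,b}-X_{j,y}|\le\sqrt2\kappa+4\sqrt{\log d}$ for all $b$. This event is determined by the conditioning. The hypothesis forces $\kappa\to0$, so on this event the exponents in (5) are at least $-6s-o(1)$. Then (5) is at least $\lambda'$ for large $n$.

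Put $T=\sum_{j\in N_i\setminus\{i\}}|w_{ij}|$, and let $J$ be the part of this sum on inter-class neighbors. If $T=0$, then $L_i=1$. Otherwise $L_i\ge J/T$. Indeed, if $T\ge1$ then $L_i\ge J\ge J/T$, and if $T<1$ then
$$L_i\ge1-(T-J)\ge1-\frac{T-J}{T}=\frac JT.$$
On the event above, $J/T\in[0,1]$ has conditional mean at least $\lambda'$. It therefore exceeds $\lambda$ with probability at least $\lambda'-\lambda$. Thus $\Pr[L_i>\lambda]\ge(1-o(1))(\lambda'-\lambda)$. Apply Lemma 11 with every node flagged. ∎

### A.7 Proof of Proposition 10

We test the rule on a set of nodes small enough that its edges reveal little about the other labels. We may assume $\varepsilon_2>0$. Let $A=\{a,b\}$ attain $\varepsilon_2$, and flag nodes accordingly.

Put $m=\max\{1,\lfloor1/(2p)\rfloor\}=o(n)$. Reveal the labels and features of the first $\lceil n/2\rceil$ nodes. With probability $1-o(1)$, at least $m$ of them have label $a$. Let $S$ consist of the first $m$ such nodes.

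A node of the second half has exactly one neighbor in $S$ with probability $u_a=mp(1-p)^{m-1}$ if its label is $a$, and $u_b=mq(1-q)^{m-1}$ if its label is $b$. Since $mp\ge1/4$ and $(m-1)p\le1/2$, both numbers are at least $1/(8r)$.

Call a node of the second half *critical* if it is flagged and has exactly one neighbor in $S$. These nodes are critical independently, each with probability $\varepsilon_2(u_a+u_b)/k$.

Now reveal all features, all flags and all edges that touch $S$. This determines every declaration made at a node of $S$. The labels in the second half remain independent, and a critical node has label $a$ or $b$ with odds $u_a:u_b$. The declaration about a critical node is therefore correct with probability at most $\max(u_a,u_b)/(u_a+u_b)$, independently of the others.

Taking expectations, all these declarations are correct with probability at most
$$\Big(1-\frac{\varepsilon_2}{k}\min(u_a,u_b)\Big)^{\lfloor n/2\rfloor}\le\exp\Big(-\frac{\varepsilon_2\lfloor n/2\rfloor}{8rk}\Big).\qquad∎$$
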